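\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{stmt}[thm]{Statement}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Trace-Based Tail Bounds for Gaussian Quadratic Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gallagher, Aslett, Steinsaltz and Christ gave bounds on both tails of
$Q_f=\sum_{i=1}^n f(\eta_i)(Z_i+\delta_i)^2$, with $Z_i$ independent standard
normal, that involve $f$ only through $c=f'(0)$ and $f(L)$, where
$L=\max_i|\eta_i|$. We derive both bounds from one term-by-term comparison of
power series. The only hypothesis, besides $c\ge0$, is that
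$|f(x)-cx|\le (x/L)^2(f(L)-cL)$ on $[-L,L]$. This condition is also necessary,
so the proof covers every $f$ and $L$ for which the theorem is true. Two
examples show that the hypotheses originally printed are not sufficient.
\end{abstract}

\begin{keyword}
quadratic form \sep non-central chi-square distribution \sep
cumulant generating function \sep Chernoff bound
\end{keyword}

\end{frontmatter}

\section{Introduction and Background}

Let $Z_1,\dots,Z_n$ be independent $N(0,1)$ variables, let $\eta_i$ and
$\delta_i$ be real numbers, and let $f$ be a real function. This note concerns
the tails of
\[
Q_f=\sum_{i=1}^n f(\eta_i)(Z_i+\delta_i)^2 .
\]
If $M$ is a symmetric matrix and $X\sim N(\mu,I)$, then $X^\top f(M)X$ has this
form: the $\eta_i$ are the eigenvalues of $M$, and the $\delta_i$ are the
coordinates of $\mu$ in an orthonormal eigenbasis. Such variables give the
limiting laws of kernel independence tests and of variance component tests.
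When many tests must be screened, one wants to bound the $p$-values without
diagonalising $M$ or forming $f(M)$.

Gallagher, Aslett, Steinsaltz and Christ \cite{GASC}, building on
\cite{Christ}, proposed bounds of this kind. To state them, write
\[
\L_1(s)=-\tfrac12\log(1-2s),\qquad \L_2(s)=\frac{s}{1-2s}\qquad (s<1/2).
\]
Put $L=\max_i|\eta_i|$, assumed positive, and $d=\max_i|f(\eta_i)|$. Given a
constant $c\ge0$, define
\begin{gather*}
\alpha_f(L,t)=\frac{\L_1(tf(L))-tcL}{L^2},\qquad
\beta_f(L,t)=\frac{\L_2(tf(L))-tcL}{L^2},\\
\xi=c\sum_{i=1}^n\eta_i(1+\delta_i^2),\qquad
\nu_f(t)=2\sum_{i=1}^n\eta_i^2\bigl(\alpha_f(L,t)+\delta_i^2\beta_f(L,t)\bigr).
\end{gather*}
These formulas require $2tf(L)<1$; for other $t$ we set $\nu_f(t)=+\infty$. We
also read $1/0$ as $+\infty$. The bounds in question are
\begin{align}
\PR(Q_f>q)&\le\inf_{0<t<1/(2d)}\exp\bigl(\nu_f(t)/2-(q-\xi)t\bigr)
  &&\text{for } q>\xi, \label{eq:upper}\\
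\PR(Q_f<q)&\le\inf_{0<t<1/(2d)}\exp\bigl(\nu_f(t)/2-(\xi-q)t\bigr)
  &&\text{for } q<\xi. \label{eq:lower}
\end{align}
In the matrix setting, $\xi$ and $\nu_f$ depend on $M$ and $\mu$ only through
$L$, $\operatorname{tr}M$, $\operatorname{tr}M^2$, $\mu^\top M\mu$ and
$\|M\mu\|_2^2$.

\begin{stmt}[Theorem 3 of \cite{GASC}]\label{S:old}
Let $f$ be increasing and differentiable, with $f(0)=0$ and $c=f'(0)$. Put
$t^\star=1/(2\max\{|f(L)|,|f(-L)|\})$. Assume that, for $\L\in\{\L_1,\L_2\}$,
$0<x\le L$ and $0\le t<t^\star$,
\begin{align}
x\bigl(\partial_x\L(tf(x))/2+tc\bigr)&\ge\L(tf(x)), \label{eq:old1}\\
\L(tf(x))-\L(tf(-x))&\ge2tcx. \label{eq:old2}
\end{align}
Then \eqref{eq:upper} and \eqref{eq:lower} hold.
\end{stmt}

Here we have corrected two evident misprints in accordance with the proofs in
\cite{GASC}: that paper has $f(x)$ in place of $f(-x)$ in \eqref{eq:old2}, and
in place of $f(L)$ in $\alpha_f$ and $\beta_f$.

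The argument in \cite{GASC} differentiates the ratio $(\L(tf(x))-tcx)/x^2$ to
locate its maximum on $(0,L]$, and passes to negative $x$ by \eqref{eq:old2}.
Each application then calls for checking four inequalities in $x$ and $t$. The
argument has two gaps. First, the computed derivative contains a stray factor
of $2$. The condition that makes the ratio non-decreasing is not
\eqref{eq:old1} but
\begin{equation}\label{eq:fixed}
x\bigl(\partial_x\L(tf(x))+tc\bigr)/2\ge\L(tf(x)).
\end{equation}
Second, the lower tail needs an estimate of $\L(-tf(x))$, which the hypotheses
do not supply. Each gap gives rise to a counterexample, so
Statement~\ref{S:old} cannot be proved as it stands.

We prove \eqref{eq:upper} and \eqref{eq:lower}, with the same constants and the
same range of $t$, for exactly those $f$ and $L$ for which they are both valid.
The method is classical. Bounding each higher power by a square times a power
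of the maximum is the device behind Bennett's inequality \cite{Bennett}.
Estimates of $\L_1$ and $\L_2$ underlie the Bernstein-type bounds of Laurent
and Massart \cite{LM} and Bechar \cite{Bechar}. The closest argument is that of
Moshksar \cite[eq.~(6)]{Mosh21}, who compares the series of $\L_1$ term by term
and obtains what amounts to the case $f(x)=x$, $\delta=0$; the connection with
\cite{GASC} is noted in \cite{Mosh24}. Our contribution is the condition on $f$
under which this comparison gives the whole theorem, together with its
necessity.

Section~\ref{sec:main} states the theorem and its converse, and recovers from
them the results of \cite{GASC}. Section~\ref{sec:ex} contains the
counterexamples, Section~\ref{sec:conc} some closing remarks, and
Section~\ref{sec:proofs} the main proofs.

\section{Main Results}\label{sec:main}

Fix $L>0$, $c\ge0$ and $f:[-L,L]\to\mathbb{R}$. Our hypothesis is
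\begin{equation}\label{eq:H}
|f(x)-cx|\le\kappa x^2\quad\text{for all }|x|\le L,
\qquad\text{where }\kappa=\frac{f(L)-cL}{L^2}.
\end{equation}
It forces $f(0)=0$ and $f'(0)=c$, but asks for neither monotonicity nor
regularity away from the origin. It yields quadratic bounds for both tails at
once.

\begin{lem}\label{L:main}
Assume \eqref{eq:H}. If $\L\in\{\L_1,\L_2\}$, $|x|\le L$, $t>0$ and $2tf(L)<1$,
then
\begin{equation}\label{eq:key}
\L(\pm tf(x))\mp tcx\le\frac{x^2}{L^2}\bigl(\L(tf(L))-tcL\bigr).
\end{equation}
\end{lem}

\begin{thm}\label{T:main}
Assume \eqref{eq:H} and $\max_i|\eta_i|=L$. Then
\begin{equation}\label{eq:mgf}
\E\,\e^{\pm t(Q_f-\xi)}\le\e^{\nu_f(t)/2}\qquad\text{for all }t>0,
\end{equation}
and the bounds \eqref{eq:upper} and \eqref{eq:lower} hold.
\end{thm}

No generality is lost by assuming \eqref{eq:H}. Call a bound \emph{valid} for
$(f,c,L)$ if it holds for every $n$, every $\delta$, and every $\eta$ with
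$\max_i|\eta_i|=L$. Any theorem whose hypotheses concern only $f$, $c$ and $L$,
as those of Statement~\ref{S:old} do, asserts validity in this sense.

\begin{prop}\label{P:conv}
Suppose that $\sigma(f(x)-cx)>\max\{0,\kappa x^2\}$ for some $|x|\le L$ and
$\sigma\in\{1,-1\}$. If $\sigma=1$ then \eqref{eq:upper} is not valid, and if
$\sigma=-1$ then \eqref{eq:lower} is not valid. Consequently, the two bounds
are both valid if and only if \eqref{eq:H} holds.
\end{prop}

The three applications in \cite[Corollaries 4--6]{GASC}, to the identity, to
powers and to matrix powers, are all contained in the next corollary. It also
covers functions such as $\e^x-1$.

\begin{cor}\label{C:series}
Let $f(x)=\sum_{j\ge1}b_jx^j$, where $b_j\ge0$ and the series converges at $L$.
Then \eqref{eq:upper} and \eqref{eq:lower} hold with $c=b_1$. In particular
they hold for $X^\top M^pX$, for every integer $p\ge1$.
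\end{cor}

\begin{proof}
For $|x|\le L$ we have
$|f(x)-b_1x|\le x^2\sum_{j\ge2}b_jL^{j-2}=\kappa x^2$.
\end{proof}

For comparison, we record what the differential hypotheses give once the factor
of $2$ is repaired. Nothing else in this note depends on this.

\begin{cor}\label{C:old}
Let $f$ satisfy the hypotheses of Statement~\ref{S:old}, with \eqref{eq:fixed}
in place of \eqref{eq:old1}.
\begin{enumerate}
\item[(i)] The bound \eqref{eq:lower} is valid if and only if
$f(x)\ge cx-\kappa x^2$ on $[-L,L]$. This is automatic for odd $f$.
\item[(ii)] The bound \eqref{eq:upper} is valid if $\kappa\ge0$. If $\kappa<0$,
it is valid with the infimum taken over $0<t<t^\star$, the range on which the
hypotheses are imposed.
\end{enumerate}
\end{cor}

\begin{proof}
We read the hypotheses as in \cite{GASC}. They say that $\phi=\L(tf)/t$
satisfies
\[
x\phi'(x)+cx\ge2\phi(x),\qquad \phi(x)-\phi(-x)\ge2cx\qquad(0<x\le L).
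\]
Letting $t\downarrow0$ shows that $\phi=f$ does too. For
$\rho(x)=(\phi(x)-cx)/x^2$, these inequalities mean $\rho'(x)\ge0$ and
$\rho(-x)\le\rho(x)$, so $\rho\le\rho(L)$ on $[-L,L]\setminus\{0\}$. With
$\phi=f$ this gives $f(x)\le g(x):=cx+\kappa x^2$.

If $\kappa\ge0$, then $g$ satisfies \eqref{eq:H}, $\nu_g=\nu_f$ and
$Q_f\le Q_g$. Hence \eqref{eq:upper} follows from \eqref{eq:mgf} for $g$, and
the equivalence in (i) follows from Proposition~\ref{P:conv}. If $\kappa<0$,
both sides of that equivalence are false (take $x=L$ and $\sigma=-1$). In this
case $\rho\le\rho(L)$ for $\phi=\L(tf)/t$ is \eqref{eq:key} with the upper
signs and $t<t^\star$, which is all that the proof of Theorem~\ref{T:main} uses
for the upper tail. Finally, if $f$ is odd then
$f(x)=-f(-x)\ge-g(-x)=cx-\kappa x^2$.
\end{proof}

\section{Examples}\label{sec:ex}

We now show that the hypotheses of Statement~\ref{S:old} had to be changed.
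Here and in Section~\ref{sec:proofs} we use the expansion
\begin{equation}\label{eq:series}
\L(s)=s+\sum_{k\ge2}a_ks^k\quad(|s|<1/2),\qquad a_k>0,
\end{equation}
in which $a_k=2^{k-1}/k$ for $\L_1$ and $a_k=2^{k-1}$ for $\L_2$. Both examples
have $L=1$.

\medskip\noindent\textbf{Both tails can fail under the printed hypotheses.}
Take
\[
f(x)=x+\frac{x^3}{1+3x^2},\qquad c=1,\qquad \kappa=\frac14 .
\]
This function is smooth, odd and increasing. For $x>0$ the ratio $f(x)/x$ is
increasing and lies in $[1,2]$, so $xf'\ge f$ and $x\le f\le2x$. By
\eqref{eq:series}, the left side of \eqref{eq:old1} minus the right side is
\[
t\Bigl(\frac{xf'}2+x-f\Bigr)
+\sum_{k\ge2}a_kt^kf^{k-1}\Bigl(\frac{kxf'}{2}-f\Bigr)\ge0 .
\]
Also $\L(tf)-\L(-tf)\ge2tf\ge2tx$, which is \eqref{eq:old2}. However,
$f(\frac12)-\frac12=\frac1{14}>\frac1{16}=\kappa(\frac12)^2$.
Proposition~\ref{P:conv} with $x=\pm\frac12$ shows that neither
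\eqref{eq:upper} nor \eqref{eq:lower} is valid.

\medskip\noindent\textbf{The lower tail can fail after the repair.}
Take $f(x)=x^3$ for $x\ge0$ and $f(x)=2x^3$ for $x<0$, so that $c=0$ and
$\kappa=1$. For $x>0$, \eqref{eq:series} gives
$x\,\partial_x\L(tx^3)\ge3\L(tx^3)\ge0$, so \eqref{eq:old1} and
\eqref{eq:fixed} hold. So does \eqref{eq:old2}, because $\L$ and $f$ are
increasing. But $-f(-1)=2>\kappa$, so \eqref{eq:lower} is not valid.

\section{Conclusions}\label{sec:conc}

The bounds of \cite{GASC} rest on a single property of $(Z+\delta)^2$: its
cumulants are positive. Condition \eqref{eq:H} is what the first cumulant
requires, and it already controls all the others. The proof therefore needs no
differentiation, no hypothesis involving $t$, and no separate treatment of
negative eigenvalues or of the lower tail. The same condition replaces the
eight inequalities used in \cite{GASC} for the power functions by the one line
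of Corollary~\ref{C:series}. The coefficients $\alpha_f$ and $\beta_f$ cannot
be lowered in \eqref{eq:mgf}, since with the upper sign it is an equality when
every $\eta_i$ equals $L$.

\section{Proofs of Main Results}\label{sec:proofs}

\noindent\textbf{Proof of Lemma \ref{L:main}}

\noindent Put $\theta=|x|/L\le1$ and $F=f(L)$. Condition \eqref{eq:H} says that
$|f(x)-cx|\le\theta^2(F-cL)$. In particular $F\ge cL$, and
\[
|f(x)|\le\theta cL+\theta^2(F-cL)\le\theta F .
\]
By \eqref{eq:series}, and because $\theta^k\le\theta^2$ for $k\ge2$,
\begin{align*}
\L(\pm tf(x))\mp tcx
&\le t\,|f(x)-cx|+\sum_{k\ge2}a_k(t\theta F)^k\\
&\le\theta^2\Bigl(t(F-cL)+\sum_{k\ge2}a_k(tF)^k\Bigr)
=\theta^2\bigl(\L(tF)-tcL\bigr). \tag*{\qedsymbol}
\end{align*}

\medskip\noindent\textbf{Proof of Theorem \ref{T:main}}

\noindent Completing the square in the Gaussian integral gives the standard
formula $\log\E\,\e^{s(Z_i+\delta_i)^2}=\L_1(s)+\delta_i^2\L_2(s)$ for $s<1/2$.
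We may assume $2tf(L)<1$. Since $|f(\eta_i)|\le f(L)$, the formula applies at
$s_i=\pm tf(\eta_i)$. Independence and Lemma~\ref{L:main} give
\begin{align*}
\log\E\,\e^{\pm t(Q_f-\xi)}
&=\sum_{i=1}^n\Bigl[\bigl(\L_1(s_i)\mp tc\eta_i\bigr)
  +\delta_i^2\bigl(\L_2(s_i)\mp tc\eta_i\bigr)\Bigr]\\
&\le\sum_{i=1}^n\eta_i^2\bigl(\alpha_f(L,t)+\delta_i^2\beta_f(L,t)\bigr)
=\nu_f(t)/2 .
\end{align*}
This is \eqref{eq:mgf}, and Markov's inequality turns it into \eqref{eq:upper}
and \eqref{eq:lower}. \qed

\medskip\noindent\textbf{Proof of Proposition \ref{P:conv}}

\noindent Choose $r$ with $\max\{0,\kappa x^2\}<r<\sigma(f(x)-cx)$. Take $n=2$,
$\eta=(L,x)$, $\delta=(0,D)$ and $q=\xi+\sigma rD^2$. Since
$\beta_f(L,t)/t\to\kappa$ as $t\downarrow0$, we can fix $t\in(0,1/(2d))$,
independent of $D$, with $x^2\beta_f(L,t)<rt$. As $D\to\infty$, the asserted
bound is at most
\[
\exp\Bigl((L^2+x^2)\alpha_f(L,t)+D^2\bigl(x^2\beta_f(L,t)-rt\bigr)\Bigr)
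\longrightarrow0 .
\]
But $(Q_f-\xi)/D^2\to f(x)-cx$ almost surely, so the probability being bounded,
$\PR\bigl(\sigma(Q_f-\xi)>rD^2\bigr)$, tends to $1$.

If \eqref{eq:H} fails, suitable $x$ and $\sigma$ exist. For $\kappa\ge0$, take
any $x$ violating \eqref{eq:H} and let $\sigma$ be the sign of $f(x)-cx$. For
$\kappa<0$, take $x=L$ and $\sigma=-1$. Together with Theorem~\ref{T:main},
this proves the last assertion. \qed

\end{document}
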